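# Momentum Echo and Global Flatness: High-Momentum FedWMSAM Descends the Top Eigenvalue of the Global Hessian in the Small-Radius Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

FedWMSAM takes its sharpness-aware perturbation from the server momentum, in the hope of flattening the *global* loss with one backpropagation per step. Its authors left open whether this works. We answer the question as the radius $\rho$ tends to zero, near a nondegenerate manifold of minimizers of codimension at least two, under bounded and nondegenerate gradient noise.

Let fresh gradients enter the momentum with constant weight $\alpha=\rho^a$, where $2<a<4$, and let the learning rates be small enough. We prove that the global model follows the subgradient flow of the **largest eigenvalue of the global Hessian**, at an explicit speed. The result allows any fixed batch size, one client per round and arbitrary heterogeneity, and it needs no eigengap. Meanwhile the model performs a self-sustained oscillation, a *momentum echo*, whose amplitude, period and waveform we compute from the two largest eigenvalues. The exponent $a=2$ is a threshold. For $0<a<2$, on compact manifolds with interpolating clients, isotropic noise and no control variates, the method descends the trace instead.

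## 1 Introduction

Sharpness-aware minimization (SAM) [2] is designed to lower the worst-case loss near the model. At a minimizer, and for a small radius, this means lowering the top Hessian eigenvalue $\lambda_1$. In federated learning (FL) the relevant Hessian is that of the global loss, which no client can evaluate.

Li et al. [1] name two obstacles. *Local–global curvature misalignment* means that local perturbations need not reflect the global landscape. *Momentum-echo oscillation* is an instability that appears late in training. Their method, FedWMSAM, builds the perturbation from server momentum to treat the first, and weakens the momentum over time to treat the second. They list the absence of a theory for momentum-guided perturbations as a limitation.

Existing theory does not fill this gap, even on one machine. SAM is known to descend $\lambda_1$ when it uses two full-batch gradients per step and $\lambda_1$ is simple. With batch size one, it descends the trace [3]. Simplicity is a real restriction, since lowering $\lambda_1$ can drive it into the second eigenvalue.

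We determine what the momentum-guided perturbation does. All results concern the limit $\rho\to0$ under Assumptions 1 and 2, for the recursion in Section 4.2 with a constant momentum weight and small learning rates.

- **Global flatness.** With high momentum, FedWMSAM follows the subgradient flow of the global $\lambda_1$, including at eigenvalue crossings (Theorem 1). To our knowledge, no earlier theorem obtains this flow for a SAM method with persistent gradient noise, or without an eigengap.
- **Mechanism.** In almost every round, the participants perturb along a globally sharpest direction. The feedback that aligns them also produces the echo, which we compute exactly (Theorem 2).
- **Threshold.** Weakening the momentum past $\alpha\approx\rho^2$ can destroy the alignment and change the regularizer to the trace (Theorem 3).

## 2 Related Work

### 2.1 Momentum-Based Federated Learning

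FedCM [4] adds server momentum to local steps. SCAFFOLD-M [5] combines it with control variates and is the basis of the analysis in [1]. These analyses bound the gradient norm, so they do not distinguish between minimizers.

### 2.2 SAM-Based Federated Learning

FedSAM [6] perturbs along local gradients. FedLESAM [7] and FedNSAM [8] obtain the direction from global history. The mismatch between local and global flatness is studied further in [9, 10]. Outside FL, Momentum-SAM [11] perturbs along the momentum with the opposite sign to ours, and VaSSO [12] averages past gradients to stabilize the direction.

### 2.3 Dynamics of SAM

Bartlett, Long and Bousquet [13] show that SAM on a quadratic bounces along the top eigenvector with period two. Wen, Ma and Li [3] derive the limiting flows mentioned above. Theirs is the closest work, and we adopt its manifold setting. Si and Yun [14] show that a fixed radius can prevent convergence. The oscillation found here is different: its period is of the order of the inverse learning rate, and its amplitude depends on the second eigenvalue.

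Our proof borrows three classical ideas. Its potential is the Toland dual [15] of the inner SAM problem. Its stable equilibria are related to the local solutions of the trust-region problem described by Martínez [16]. Its use of noise to exclude unstable equilibria follows the approach of Fort and Pagès [17].

## 3 Preliminaries

### 3.1 Federated Learning

The objective is $f=\frac1N\sum_{i=1}^Nf_i$, with smooth ($C^\infty$) losses $f_i:\mathbb R^d\to\mathbb R$. Each round draws a fresh uniform set of $S\ge1$ clients, and each of them takes $K\ge2$ steps. We assume no similarity between clients.

Write $H(p)=\nabla^2f(p)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$.

**Assumption 1 (Manifold of minimizers).** $\Gamma$ is a closed, smooth, embedded submanifold of codimension at least two. For $p\in\Gamma$, we have $\nabla f(p)=0$, $H(p)\succeq0$ and $\ker H(p)=T_p\Gamma$. The sublevel sets of $\lambda_1$ on $\Gamma$ are compact. Gradient flow from the initial point $x_0\notin\Gamma$ converges to some $p_0\in\Gamma$.

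**Assumption 2 (Stochastic gradient).** A query by client $i$ at $x$ returns $\nabla f_i(x)+\xi$. The noise is drawn afresh from a law depending on $(i,x)$. It has mean zero, is uniformly bounded, and has a continuous covariance $\Sigma_i(x)$. For $p\in\Gamma$, the mean $\bar\Sigma(p)=\frac1N\sum_i\Sigma_i(p)$ is positive definite on the normal space.

### 3.2 Global Sharpness

Let $P(p)$ be the orthogonal projector onto the normal space. For a symmetric matrix $Q$, let $\nabla^3f(p)[Q]$ be the gradient of $\langle Q,\nabla^2f(\cdot)\rangle$ at $p$. The subdifferential of $\lambda_1$ on $\Gamma$ is

$$
\partial\lambda_1(p)=\big\{(I-P)\nabla^3f(p)[Q]:\ Q\succeq0,\ \operatorname{tr}Q=1,\ \langle Q,\lambda_1I-H\rangle=0\big\}.
$$

Define the relative gap and an associated factor by

$$
\theta(p)=1-\frac{\lambda_2(p)}{\lambda_1(p)}\in[0,1),\qquad \chi(\theta)=\frac{\theta}{\operatorname{artanh}\theta},\qquad \chi(0)=1 .
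$$

## 4 Method

### 4.1 Methodology

We first describe the three time scales informally. Here $\gamma$ is the server learning rate.

**(a) Alignment, over about $1/\alpha$ rounds.** A perturbation in direction $u$ adds about $\rho Hu$ to the average gradient. The momentum absorbs this term and supplies the next direction. This is a power iteration on the global Hessian.

**(b) Echo, over about $1/\gamma$ rounds.** While the perturbation points along $+v_1$, the model slides along $-v_1$. This weakens the perturbed gradient until the direction becomes unstable to the second eigenvector. The perturbation then flips, and the process repeats.

**(c) Flattening, over about $1/(\gamma\rho^2)$ rounds.** First-order forces cancel over a cycle. The second-order force moves the model along $\Gamma$.

### 4.2 Algorithm

Start from $x_0$ and $m_0=0$. In round $r$, participant $i$ receives $m_r^i=m_r+\frac{\alpha}{1-\alpha}c_i^r$ and sets $x_{i,0}=x_r$. For $0\le k<K$ it computes

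$$
\begin{aligned}
\delta_{i,k}&=x_r+k\,m_r^i-x_{i,k},\\
g_{i,k}&=\nabla f_i\big(x_{i,k}+\rho\,\delta_{i,k}/|\delta_{i,k}|\big)+\xi_{i,k},\\
x_{i,k+1}&=x_{i,k}-\eta\big(\alpha g_{i,k}+(1-\alpha)m_r^i\big),
\end{aligned}
$$

with $0/0=0$. The server sums over the participants and sets

$$
m_{r+1}=\frac1{\eta KS}\sum_i(x_r-x_{i,K}),\qquad x_{r+1}=x_r-\gamma m_{r+1}.
$$

The corrections $c_i^r$ are determined by the past and sum to zero over all $N$ clients. Their norms are at most a constant times one plus the largest stochastic gradient norm seen so far. This includes the control variates in the appendix of [1], and also $c_i^r=0$.

The local steps are those of Algorithm 1 in [1]. The sign and scale of the upload in that pseudocode disagree with its appendix. We follow the appendix, where the momentum averages gradients.

### 4.3 Convergence Analysis

Fix the problem and let $\rho\to0$, with

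$$
\alpha=\rho^a,\qquad\gamma=\rho^b,\qquad0<\eta\le\rho^2 .
$$

The first local step is unperturbed, so set $\kappa=1-1/K$ and $\bar\rho=\kappa\rho$. Slow time $t$ corresponds to round $r(t)=\lfloor2t/(\gamma\bar\rho^2)\rfloor$. Fix $0<t_1<T$ and put $R=r(T)$.

**Theorem 1 (Global flatness).** *Let Assumptions 1 and 2 hold, with $2<a<4$ and $b>2a-2$. The inclusion*

$$
\dot p\in-\psi(p)\,\partial\lambda_1(p),\qquad\psi=\chi(\theta)+\frac1{K-1},\qquad p(0)=p_0, \tag{1}
$$

*has a unique solution in $\Gamma$, and $\sup_{t\in[t_1,T]}|x_{r(t)}-p(t)|\to0$ in probability. Along this solution $\lambda_1$ is nonincreasing, and every limit point $q$ satisfies $0\in\partial\lambda_1(q)$.*

The number of rounds is of order $\rho^{-b-2}$, and the exponent $b+2$ can be arbitrarily close to $4$.

For $\theta>0$, define the *echo wave* by

$$
E_\theta(s)=(1+\theta)e^{-s}-1\quad(0\le s\le2\operatorname{artanh}\theta),\qquad E_\theta(s+2\operatorname{artanh}\theta)=-E_\theta(s).
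$$

Set $E_0=0$, and let $p_r$ be a point of $\Gamma$ nearest to $x_r$.

**Theorem 2 (Alignment and echo).** *Under the hypotheses of Theorem 1, fix $\delta,L>0$. With probability tending to one, the following hold in all but a fraction $\delta$ of the rounds $r\le R$. Spectral quantities are evaluated at $p_r$.*

*(a) Every unit perturbation direction $u$ used at a step $k\ge1$ satisfies $\langle u,Hu\rangle\ge\lambda_1-\delta$.*

*(b) For some phase $s_0$,*

$$
\sup_{|s|\le L}\big|x_{r+\lfloor s/\gamma\rfloor}-p_r-\bar\rho\,E_\theta(\lambda_1s+s_0)\,v_1\big|\le\delta\rho .
$$

*Moreover, the average of $|\nabla f(x_r)|^2/\bar\rho^2$ over $r(t_1)\le r\le R$ converges in probability to the average of $\lambda_1^2(1-\chi(\theta))$ along $p(t)$ over $[t_1,T]$.*

When $\theta>0$, the echo therefore has amplitude $\bar\rho\theta$ and a period of $4\operatorname{artanh}(\theta)/(\gamma\lambda_1)$ rounds. Neither depends on the noise level, the participation rate or the split of $f$ among clients.

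**Theorem 3 (Weaker momentum).** *Let Assumptions 1 and 2 hold, with $0<a<2<b$. Suppose also that $\Gamma$ is compact, that $c_i^r=0$, and that on $\Gamma$ we have $\nabla f_i=0$ for all $i$ and $\bar\Sigma=\sigma_0^2I$. Then the convergence in Theorem 1 holds with (1) replaced by*

$$
\dot p=-\frac1{\kappa d}\operatorname{grad}_\Gamma\operatorname{tr}H(p),\qquad p(0)=p_0 .
$$

The proofs are in Appendix A.

## 5 Example

Use cylindrical coordinates $(1+y_1,\varphi,y_2)$ near the unit circle $\Gamma\subset\mathbb R^3$. Take isotropic noise, no corrections, and two losses that near $\Gamma$ equal

$$
f_1=(2+\cos\varphi)\,y_1^2,\qquad f_2=(3-2\cos\varphi)\,y_2^2 .
$$

The global sharpness is $\max\{2+\cos\varphi,\,3-2\cos\varphi\}$. The trace and the mean local sharpness both equal $5-\cos\varphi$. Let $p_0$ have angle in $(0,\pi)$.

The flow of Theorem 1 reaches $\cos\varphi=1/3$ in finite time and stays there. This is a globally flattest minimum, and its top eigenvalue is double. The flow of Theorem 3 converges to $\varphi=0$. That point is flattest on average for the clients, but it is a local *maximum* of the global sharpness.

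## 6 Conclusion

In the high-momentum regime studied here, server momentum does carry the global curvature. One noisy gradient per step then suffices to descend the worst-case sharpness of the global loss. The echo is part of this mechanism, and weakening the momentum can change which minimum is selected.

## Appendix A: Convergence Proof and Analysis

### A.1 Notations and Definitions

Put

$$
\ell=\log\tfrac1\rho,\qquad\varepsilon=\frac\gamma\alpha,\qquad\nu=\frac{\sqrt\alpha}\rho,\qquad\beta=\rho+\sqrt\alpha\,\ell,\qquad r_0=\Big\lceil\frac{\ell^2}\alpha\Big\rceil .
$$

Constants $c,C>0$ do not depend on $\rho$. The symbols $O$ and $o$ are uniform over rounds and sample paths unless stated otherwise. An event is *overwhelmingly likely* if it fails with probability $O(\rho^q)$ for every $q$. Since $R$ is polynomial in $1/\rho$, this property survives union bounds over pairs of rounds. We write $\mathbb E_r$ for expectation given the history before round $r$, and $\Delta$ for the increment over a round.

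Let $\mathcal K=\{p\in\Gamma:\lambda_1(p)\le\lambda_1(p_0)+1\}$. For Theorem 3, let $\mathcal K=\Gamma$. Near $\mathcal K$ the nearest-point map $\pi$ is smooth, and

$$
D\pi(x)=\big(I+O(\operatorname{dist}(x,\Gamma))\big)\big(I-P(\pi x)\big). \tag{2}
$$

We stop the process if $x_r$ leaves the unit neighborhood of the union of $\mathcal K$ and the gradient-flow trajectory. Until then all gradients, corrections and momenta are bounded, by induction.

Let $G_r=\frac1{SK}\sum_{i,k}(g_{i,k}+c_i^r)$, $\bar G_r=\mathbb E_rG_r$ and $\zeta_r=G_r-\bar G_r$. With the usual heavy-ball variable $z_r=x_r-\varepsilon(1-\alpha)m_r$,

$$
m_{r+1}=(1-\alpha)m_r+\alpha G_r,\qquad z_{r+1}=z_r-\gamma G_r. \tag{3}
$$

Unrolling the local steps gives

$$
\delta_{i,k}=k\big(1+\eta(1-\alpha)\big)m_r^i+\eta\alpha\sum_{j<k}g_{i,j}.
$$

For $k\ge1$ this is a positive multiple of $m_r+O(\alpha)$. Its direction thus differs from $u_r=m_r/|m_r|$ by $O(\min\{1,\alpha/|m_r|\})$. Hence

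$$
\bar G_r=(1-\kappa)\nabla f(x_r)+\kappa\nabla f(x_r+\rho u_r)+O\Big(\rho\min\Big\{1,\frac\alpha{|m_r|}\Big\}+\rho^2(|m_r|+\alpha)\Big). \tag{4}
$$

In particular, $\bar G_r=\nabla f(x_r)+O(\rho)$.

Suppose $x_r=p+o(1)$ with $p\in\mathcal K$, and let $w$ be a unit normal vector at $p$. Conditioning on everything except the noises of the last local step gives

$$
\mathbb E_r\langle w,\zeta_r\rangle^2\ge\frac{\langle w,\bar\Sigma(p)w\rangle-o(1)}{SK^2}\ge c. \tag{5}
$$

Finally, let $e_r=\sum_{j<r}\alpha(1-\alpha)^{r-1-j}\zeta_j$. By Azuma's inequality, it is overwhelmingly likely that

$$
|e_r|\le\sqrt\alpha\,\ell \tag{6}
$$

for all $r\le R$.

### A.2 Preliminary Lemmas

**Lemma 1 (Arrival).** *Let $b>a>0$. Fix a sufficiently large $A$, and let $r_1$ be the first round with $\operatorname{dist}(x_r,\Gamma)\le A\beta$. As long as (6) holds:*

1. *For $r\ge r_0$, both $m_r$ and $m_{r+1}$ equal $\nabla f(x_r)+O(\beta+\sqrt\varepsilon\,|\nabla f(x_r)|)$, with a constant independent of $A$.*
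2. *We have $\gamma r_1\to\infty$, $r_1=O(\ell/\gamma)$ and $x_{r_1}=p_0+o(1)$.*
3. *From round $r_1$ until $p_r$ leaves $\mathcal K$, we have $\operatorname{dist}(x_r,\Gamma)\le A\beta$ and $|m_r|=O(\beta)$.*

*Proof.* Put $y_r=m_r-e_r-\nabla f(x_r)$ and $F_r=|\nabla f(x_r)|$. By (3) and (4),

$$
m_{r+1}-e_{r+1}-\nabla f(x_r)=(1-\alpha)y_r+O(\alpha\rho).
$$

So $\nabla f(x_r)$ changes by at most $C\gamma(F_r+|y_r|+\beta)$ in one round. Since $\gamma=o(\alpha\sqrt\varepsilon)$, the quantity $W_r=|y_r|-\sqrt\varepsilon F_r$ satisfies

$$
W_{r+1}\le(1-\alpha/2)W_r+C\alpha\beta .
$$

This proves the first claim.

In the first $r_0$ rounds the model moves by $O(\varepsilon\ell^2)=o(1)$. Afterwards it is an Euler scheme whose vector field has error $o(1)$. It therefore converges to the gradient flow on bounded intervals of $\gamma r$. That flow does not reach $\Gamma$ in finite time, so $\gamma r_1\to\infty$.

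Near $\mathcal K$, the distance $s_r=\operatorname{dist}(x_r,\Gamma)$ satisfies

$$
s_{r+1}\le(1-c\gamma)s_r+C\gamma\beta .
$$

Take $A\ge2C/c$, which gives the third claim. While $s_r>A\beta$, the distance contracts by the factor $1-c\gamma/2$ and the step length is $O(\gamma s_r)$. Once the model is within a small $\delta$ of $p_0$, it thus travels only $O(\delta)$ before round $r_1$, which comes within $O(\ell/\gamma)$ rounds. As $\delta$ is arbitrary, the second claim follows. ∎

Until Section A.4, assume $2<a<4$ and $b>2a-2$. Then $\beta\sim\rho$, and each of

$$
\nu,\qquad\rho/\nu,\qquad\varepsilon/\nu^2,\qquad\gamma/\rho^2
$$

is a positive power of $\rho$. Define the rescaled state $Y_r=(p_r,X_r,M_r)$ by

$$
X_r=(x_r-p_r)/\bar\rho,\qquad M_r=P(p_r)m_r/\bar\rho .
$$

With $U=M/|M|$ and $H^+$ the pseudoinverse of $H(p)$, set

$$
\begin{aligned}
D&=\langle X,M\rangle+|M|-\tfrac12\langle M,H^+M\rangle,\\
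V&=H(X+U)-M,\\
J&=\partial_MV=H(I-UU^\top)/|M|-I .
\end{aligned}
$$

Then $\nabla_MD=H^+V$. The matrix $J$ equals $-I$ on the tangent space and $H\nabla_M^2D$ on the normal space, so its spectrum is real. Let $\omega$ be its largest eigenvalue.

Put $D_0=\min_{\mathcal K}\lambda_2^2/(4\lambda_1)$. Let $\tau$ be the first round at which one of the following occurs:

- (6) fails;
- $r\ge r_1$ and $p_r\notin\mathcal K$;
- $r\ge r_1$ and $D(Y_r)<D_0/2$.

For $r_1\le r<\tau$, the state lies in the compact set

$$
\mathcal Y=\{(p,X,M):p\in\mathcal K,\ X,M\perp T_p\Gamma,\ |X|,|M|\le C,\ D\ge D_0/2\}.
$$

On $\mathcal Y$ we have $|M|\ge c$, because $D\le(|X|+1)|M|$. Hence $D$, $V$ and $J$ are smooth near $\mathcal Y$.

**Lemma 2 (Reduced dynamics).** *For large $A$, if (6) holds through round $r_1$, then $D(Y_{r_1})>D_0$. For $r_1\le r<\tau$, we have $u_r=U_r+o(1)$ and*

$$
\Delta p_r=\gamma\,o(\rho),\qquad\Delta X_r=-\gamma(M_r+o(1)),\qquad\Delta M_r=\alpha(V_r+o(\nu))+\frac\alpha{\bar\rho}P(p_r)\zeta_r. \tag{7}
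$$

*Proof.* Since $\gamma r_0\to0$, the distance to $\Gamma$ is $(A+o(1))\rho$ throughout $[r_1-r_0,r_1]$. By Lemma 1, $m/\bar\rho=HX+O(1)$ there, with a constant independent of $A$. For large $A$, this gives $|m|\ge\rho$ and

$$
D\ge\tfrac12\langle X,HX\rangle-\tfrac12\langle M-HX,H^+(M-HX)\rangle>D_0 .
$$

Now let $r_1\le r<\tau$. For $r-r_0\le j\le r$, we have $|m_j|\asymp\rho$ and $|x_j-p_r|=O(\rho)$. The error in (4) is then $o(\rho^2)$. Since $(I-P)H=0$, Taylor expansion at $p_r$ gives $(I-P(p_r))\bar G_j=O(\rho^2)$. Earlier rounds have total weight at most $e^{-\ell^2}$ in $m_r$. By (6),

$$
|(I-P(p_r))m_r|=O(\rho\nu\ell).
$$

It follows that $u_r=U_r+O(\nu\ell)$ and $P(p_r)u_r=U_r+O(\nu^2\ell^2)$.

The first two formulas in (7) now follow from (2) and $m_{r+1}=m_r+O(\alpha)$. For the third, (4) gives

$$
P(p_r)\bar G_r/\bar\rho=H(X_r+U_r)+O(\rho+\nu^2\ell^2),
$$

and this error is $o(\nu)$. The change of projector contributes $O(\gamma\rho)=\alpha\,o(\nu)$. ∎

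Call a state *stable* if $V=0$ and $\omega\le0$. In the next lemma, subscripts denote coordinates in the eigenbasis of $H(p)$.

**Lemma 3 (Stable states).** *At a stable state of $\mathcal Y$:*

1. *$|M|\ge\lambda_2$ and $D\ge2D_0$.*
2. *$X_jM_j\ge\lambda_jX_j^2$ whenever $0<\lambda_j\le\lambda_2$.*
3. *If $\theta=0$ and $X=0$, then $HU=\lambda_1U$.*
4. *If $\theta>0$ and $X=X_1v_1$, then for some sign $\varsigma$,*
$$
U=\varsigma v_1,\qquad M=\lambda_1(X_1+\varsigma)v_1,\qquad\varsigma X_1\ge-\theta .
$$
*If the last inequality is strict, $M$ is a nondegenerate local maximum of $D(p,X,\cdot)$ on the normal space.*

*Proof.* The condition $\omega\le0$ says that $\nabla_M^2D\preceq0$ on the normal space. Thus

$$
1/|M|\le\langle w,H^+w\rangle\quad\text{for every unit normal }w\perp U. \tag{8}
$$

Choosing $w\in\operatorname{span}(v_1,v_2)$ gives $|M|\ge\lambda_2$. From $V=0$ we get $D=\frac12\langle M,H^+M\rangle\ge2D_0$ and

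$$
(1-\lambda_j/|M|)M_j=\lambda_jX_j .
$$

This proves claims 1–3.

In claim 4, any $j\ge2$ with $M_j\ne0$ has $\lambda_j=|M|=\lambda_2$. If such a $j$ exists, then $U\ne\pm v_1$ lies in a plane spanned by $v_1$ and a $\lambda_2$-eigenvector. A unit vector $w\perp U$ in that plane has $\langle w,H^+w\rangle<1/\lambda_2$, contradicting (8). So $U=\varsigma v_1$ and $|M|=\lambda_1(1+\varsigma X_1)\ge\lambda_2$. The normal eigenvalues of $\nabla_M^2D$ are $-1/\lambda_1$ and $1/|M|-1/\lambda_j$ for $j\ge2$. They are negative when $|M|>\lambda_2$. ∎

Call a round in $[r_1,\tau)$ *$\delta$-unsettled* if $|V_r|\ge\delta$ or $\omega_r\ge\delta$. Put $n_*=\lceil1/(\alpha\nu^2)\rceil$.

**Lemma 4 (Settling).** *Fix $\delta>0$. Given the history at any stopping time $r'\ge r_1$, the expected number of $\delta$-unsettled rounds in $[r',r'+n)$ is $o(n)$, uniformly in $n\ge n_*$. Moreover, it is overwhelmingly likely that for all $r_1\le r<r''\le\tau\wedge R$,*

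$$
D(Y_{r''})-D(Y_r)\ge\alpha\sum_{j=r}^{r''-1}\big(c|V_j|^2-\nu\big)-\nu\ell^2. \tag{9}
$$

*Proof.* **Energy.** By (7), $|\Delta Y_r|\le C\sqrt\alpha\,\nu$. Taylor expansion and $\gamma=o(\alpha\nu^2)$ give

$$
\mathbb E_r\Delta D\ge c\alpha|V_r|^2-C\alpha\nu^2 .
$$

By Azuma's inequality, it is overwhelmingly likely that the martingale part of $D$ over any $k$ rounds is at most $\nu\ell\sqrt{\alpha k}\le\nu(\alpha k+\ell^2)/2$ in absolute value. This proves (9). Since $D$ is bounded, telescoping also gives

$$
\mathbb E_{r'}\sum_{r'\le r<(r'+n)\wedge\tau}|V_r|^2\le C(n\nu^2+1/\alpha)\le Cn\nu^2. \tag{10}
$$

This handles the rounds with $|V_r|\ge\delta$.

**Instability.** Fix a large $B$, put $h=\lceil B/\alpha\rceil$, and define the event

$$
\mathcal E_r=\Big\{\tau>r+h,\quad|V_{r+h}|^2+\alpha\sum_{j=r}^{r+h-1}|V_j|^2\le B^2\nu^2\Big\}.
$$

Suppose $r_1\le r<\tau$ and $\omega:=\omega_r\ge\delta$. We claim that $\mathbb P_r(\mathcal E_r)\le1-c_\delta$ for small $\rho$, with $c_\delta>0$ independent of $B$.

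Let $w$ be a unit left eigenvector of $J_r$ for $\omega$. It is normal at $p_r$. Put $T_j=J_jP(p_j)$, so that $w^\top T_r=\omega w^\top$. For $j<\tau$, Taylor expansion and (7) give

$$
\Delta V_j=T_j\Big(\alpha V_j+\frac\alpha{\bar\rho}\zeta_j\Big)+\alpha\,o(\nu).
$$

On $\mathcal E_r$, the drift terms in (7) total $O_B(\nu)$ over the window. By Doob's inequality, the maximum of the stopped noise sum in (7) is $O_B(\nu)$ in $L^2$. So on $\mathcal E_r$, outside an event of probability $o(1)$, we have $\|T_j-T_r\|\le\sqrt\nu$ throughout the window.

Replace $T_j$ by $T_r$ in the recursion for $\langle w,V_j\rangle$, and solve it. The discounted drift error is $O_B(\nu^{3/2})+o(\nu)$. The discounted noise error is $O_B(\nu^{3/2})$ in $L^2$, after inserting the predictable indicators of $\{j<\tau,\ \|T_j-T_r\|\le\sqrt\nu\}$. Hence on $\mathcal E_r$, outside an event of probability $o(1)$,

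$$
(1+\alpha\omega)^{-h}\langle w,V_{r+h}\rangle=q+Z+o(\nu), \tag{11}
$$

where

$$
q=\langle w,V_r\rangle,\qquad Z=\frac{\alpha\omega}{\bar\rho}\sum_{k=0}^{h-1}(1+\alpha\omega)^{-k-1}\langle w,\zeta_{r+k}\rangle .
$$

The model moves by $O(B\varepsilon)$ during the window, whether or not $\tau$ occurs, so (5) applies throughout. Thus $\mathbb E_rZ=0$ and $\mathbb E_rZ^2\ge c\nu^2$. Burkholder's inequality gives $\mathbb E_rZ^4\le C\nu^4$. These constants depend on $\delta$ but not on $B\ge1$. The Paley–Zygmund inequality, applied to $(q+Z)^2$, now gives

$$
\mathbb P_r\big(|q+Z|\ge c'\nu\big)\ge c'
$$

for every value of $q$. On $\mathcal E_r$, however, the left side of (11) has absolute value at most $Be^{-\delta B/2}\nu$. For large $B$ this is below $c'\nu/2$, which proves the claim.

**Counting.** At most $h$ rounds satisfy $r<\tau\le r+h$. By the claim, Markov's inequality and (10), the expected number of rounds under consideration with $\omega_r\ge\delta$ is at most

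$$
c_\delta^{-1}\big(h+C(n+h)/B\big).
$$

Since $h=o(n_*)$, we let $\rho\to0$ and then $B\to\infty$. ∎

We will use the following consequence of (9). For small $\rho$, *the potential $D$ cannot fall across a fixed interval of values while $|V|$ stays above a fixed positive constant*. Indeed, $D$ changes by $o(1)$ per round, and (9) bounds its total decrease over such a stretch by $o(1)$. We call this the **barrier property**.

**Lemma 5 (The momentum does not collapse).** *It is overwhelmingly likely that either $\tau>R$, or $\tau\ge r_1$ and $p_\tau\notin\mathcal K$.*

*Proof.* By Lemma 3 and compactness, there is a $\delta>0$ such that $|V|<\delta$ and $\omega<\delta$ imply $D>D_0$ on $\mathcal Y$. By Lemma 4, a block of $n_*$ rounds is entirely $\delta$-unsettled with conditional probability at most $1/2$. It is therefore overwhelmingly likely that every $\lceil\ell^2\rceil n_*$ consecutive rounds in $[r_1,\tau\wedge R)$ include one with $D>D_0$. Round $r_1$ also has $D>D_0$.

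Suppose this event, (6) and (9) hold, and that $\tau\le R$ with $p_\tau\in\mathcal K$. Then $D$ fell from above $D_0$ to below $D_0/2$ in $O(\ell^2n_*)=o(1/\gamma)$ rounds. During this time $(p,X)$ moved by $o(1)$.

For each fixed $(p,X)$, Sard's theorem shows that the values of $D$ at zeros of $V$ in $\mathcal Y$ form a compact null set. Some closed interval of positive length in $(D_0/2,D_0)$ avoids this set. Whenever $D$ lies in that interval, $|V|$ is bounded below, and this remains true for nearby $(p,X)$. Finitely many such neighborhoods cover all $(p,X)$. For small $\rho$ the whole fall takes place in one of them, contradicting the barrier property. ∎

### A.3 Proof of Theorems 1 and 2

**Reduction to deterministic paths.** The martingale $\sum_{r_1\le j<r\wedge\tau}\gamma D\pi(z_j)\zeta_j$ has variance $O(\gamma^2R)=o(1)$ for $r\le R$. By Doob's inequality and the lemmas, there is a sequence $\delta_\rho\to0$, with $\delta_\rho\ge\rho$, such that the following hold with probability tending to one:

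- (6), (9) and the conclusion of Lemma 5 hold;
- this martingale stays below $\delta_\rho$ in norm;
- at most $\delta_\rho R$ rounds before $R$ are $\delta_\rho$-unsettled.

It suffices to prove the conclusions along an arbitrary sequence of such paths with $\rho\to0$.

Call round $r$ *regular* if the window of radius $\delta_\rho^{-1/4}/\gamma$ around it lies in $[r_1,\tau\wedge R)$ and contains at most $\delta_\rho^{1/2}/\gamma$ unsettled rounds. By double counting, all but $O(\delta_\rho^{1/4}R)$ rounds of $[r_1,\tau\wedge R)$ are regular.

Take any sequence of regular rounds $r$, and use the time $s=\gamma(j-r)$. By (7) and compactness, along a subsequence:

- $p_r\to p$;
- $X_j$ converges locally uniformly to a bounded Lipschitz path $X(s)$, $s\in\mathbb R$;
- the occupation measures of $(s,M_j)$ converge to a measure $ds\,\mu_s(dM)$.

For almost every $s$, the measure $\mu_s$ is carried by stable states over $(p,X(s))$, and

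$$
\dot X(s)=-\int M\,\mu_s(dM). \tag{12}
$$

**Lemma 6 (Echo).** *If $\theta(p)=0$, then $X\equiv0$, and $U$ lies in the top eigenspace almost everywhere. If $\theta(p)>0$, then $X(s)=E_\theta(\lambda_1s+s_0)v_1$ for some $s_0$. In that case $U=v_1$ on the decreasing half-periods and $U=-v_1$ on the increasing ones.*

*Proof.* We use eigen-coordinates. By (12) and Lemma 3, $\frac{d}{ds}X_j^2\le-2\lambda_jX_j^2$ whenever $0<\lambda_j\le\lambda_2$. Since $X$ is bounded on all of $\mathbb R$, these coordinates vanish. Lemma 3(3) then settles the case $\theta=0$.

Let $\theta>0$. Now $X=X_1v_1$, and only the two branches $\varsigma=\pm1$ of Lemma 3(4) carry mass. On branch $\varsigma$, the velocity of $\varsigma X_1$ is

$$
-\lambda_1(1+\varsigma X_1)\le-\lambda_2. \tag{13}
$$

Call a point of that branch *strict* if $\varsigma X_1>-\theta$.

*Persistence.* Suppose a strict point $(s,M^*)$ of branch $\varsigma$ lies in the support of the limit measure. Then there are rounds whose times tend to $s$ and whose $M_j$ tend to $M^*$. By Lemma 3, $M^*$ is a nondegenerate local maximum, with some value $D^*$.

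Choose a closed ball around $M^*$, of radius less than $|M^*|$, that contains no other critical point and on whose boundary $D<D^*-3c$ for some $c>0$. Inside the ball, $|V|$ is bounded below where $D\in[D^*-2c,D^*-c]$. This bound and the boundary inequality persist for nearby $(p,X)$. By the barrier property, $M_j$ stays in the ball for a positive length of time after $s$. The ball excludes the other branch.

The support is closed, so we can repeat this argument at the end of any such interval. Thus branch $\varsigma$ carries all the mass until $\varsigma X_1=-\theta$. By (13), this takes a uniformly bounded time.

*Switching.* Suppose $\varsigma X_1(s)=-\theta$. If only branch $\varsigma$ carried mass on some interval $(s,s+h)$, then (13) would force $\varsigma X_1<-\theta$ there, contradicting Lemma 3. So the point of the opposite branch at time $s$ lies in the support. It is strict, and persistence applies to it.

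*Periodicity.* Every time interval contains a strict support point. Otherwise $X_1$ would be constant there, equal to $\pm\theta$, while (13) gave it nonzero velocity. Hence, within a bounded time after any given time, the path starts alternating between $\theta$ and $-\theta$ according to (13). This is the echo wave. Letting the given time tend to $-\infty$ completes the proof. ∎

Theorem 2(b) for regular rounds follows by contradiction along subsequences, using $\Delta p_r=\gamma\,o(\rho)$. If the limiting gap is positive, the spectral data converge, up to the sign of $v_1$. If it is zero, both $X$ and the wave amplitude tend to zero.

**Averaging.** Define

$$
Q=(X+U)(X+U)^\top+\frac{UU^\top}{K-1}\succeq0 .
$$

On a half-period of the echo, $|X+U|$ decays at rate $\lambda_1$ from $1+\theta$ to $1-\theta$. Direct integration shows that its mean and its mean square both equal $\chi(\theta)$. So the mean of $|X|^2$ is $1-\chi(\theta)$. By Lemma 6, the three continuous functions

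$$
\langle Q,\lambda_1I-H\rangle,\qquad\operatorname{tr}Q,\qquad|HX|^2
$$

have respective means

$$
0,\qquad\psi(p),\qquad\lambda_1^2(1-\chi(\theta))
$$

in every limit, including when $\theta=0$.

Let $\phi$ be one of these functions and $\bar\phi(p)$ its mean, which is continuous in $p$. The periods are bounded on $\mathcal K$. Hence the average of $\phi(Y_j)-\bar\phi(p_j)$ over the $L/\gamma$ rounds after a regular round is $O(1/L)+o(1)$. Summing over sliding windows and letting $L\to\infty$ gives

$$
\max_{r\le\tau\wedge R}\frac1R\Big|\sum_{j=r_1}^{r-1}\big(\phi(Y_j)-\bar\phi(p_j)\big)\Big|\to0. \tag{14}
$$

**Slow motion.** We have $z_r=x_r+o(\rho)$. Expand (4) at $\pi(z_r)$. By (2), $D\pi(z_r)$ annihilates the linear terms. For the quadratic terms, use the identity

$$
(1-\kappa)XX^\top+\kappa(X+U/\kappa)(X+U/\kappa)^\top=Q .
$$

Together with (3) and $\gamma=o(\rho^2)$, this yields

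$$
\Delta\pi(z_r)=-\frac{\gamma\bar\rho^2}2\Big((I-P(p_r))\nabla^3f(p_r)[Q_r]+o(1)\Big)-\gamma D\pi(z_r)\zeta_r. \tag{15}
$$

The last term sums to $o(1)$. Also $r_1=o(R)$ and $p_{r_1}\to p_0$.

Pass to a subsequence along which the slow time of $\tau\wedge R$ converges. Up to that time, we may also assume that $p_{r(t)}$ converges uniformly to a Lipschitz curve $p(t)$, and that $Q_{r(t)}$ converges weak-* to some $Q(t)\succeq0$. Here both are extended as constants before $r_1$. By (14) and (15), almost everywhere,

$$
\dot p=-(I-P)\nabla^3f(p)[Q],\qquad\operatorname{tr}Q=\psi(p),\qquad\langle Q,\lambda_1I-H\rangle=0 .
$$

This is (1).

**Properties of the flow.** Let $p,q$ lie in a compact part of $\Gamma$, and let $w\in\partial\lambda_1(p)$ come from a matrix $Q'$. We have $\lambda_1(q)\ge\langle Q',H(q)\rangle$ and $P(p)(q-p)=O(|q-p|^2)$. Therefore

$$
\lambda_1(q)\ge\lambda_1(p)+\langle w,q-p\rangle-C|q-p|^2. \tag{16}
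$$

Write $\dot p=-\psi w$, and apply (16) to $q=p(t\pm h)$. This gives $\frac d{dt}\lambda_1(p(t))=-\psi|w|^2$ almost everywhere.

In particular, $\lambda_1(p(t))\le\lambda_1(p_0)$. By Lemma 5, $\tau\le R$ would require $\lambda_1(p_\tau)>\lambda_1(p_0)+1$, contradicting uniform convergence. So $\tau>R$ for small $\rho$, and the solution exists on $[0,T]$ for every $T$.

For uniqueness, change time by $ds=\psi(p)\,dt$, which turns (1) into $\dot q\in-\partial\lambda_1(q)$. By (16), two solutions satisfy $\frac d{ds}|q-q'|^2\le C|q-q'|^2$, so they agree. The relation $dt=ds/\psi(q)$ then determines $p$. All subsequential limits therefore coincide. Since $|x_r-p_r|=O(\rho)$ for $r\ge r_1$, the convergence in Theorem 1 follows.

Suppose a limit point $q$ had $0\notin\partial\lambda_1(q)$. The graph of $\partial\lambda_1$ is closed, so $|w|\ge c$ near $q$. The speed is bounded, so the flow spends infinite time near $q$. Then $\lambda_1\to-\infty$, which is impossible. This completes Theorem 1.

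Finally, $\langle Q,\lambda_1I-H\rangle\ge(\lambda_1-\langle U,HU\rangle)/(K-1)\ge0$, and each direction used at a step $k\ge1$ equals $U_r+o(1)$. So (14) gives Theorem 2(a). The last claim of Theorem 2 follows from (14) and $\nabla f(x_r)=\bar\rho HX_r+O(\rho^2)$. ∎

### A.4 Proof of Theorem 3

Now $\rho=o(\sqrt\alpha)$ and $\varepsilon\ell^2\beta=o(\rho)$. Put $r_2=\lceil\ell^2/\gamma\rceil=o(R)$. By Lemma 1, on the event (6) we have $x_{4r_2}\to p_0$. On the same event, for $r_2\le r\le R$,

$$
\operatorname{dist}(x_r,\Gamma)=O(\beta),\qquad z_r-x_r=o(\rho),\qquad z_r-z_{r-r_0}=o(\rho).
$$

Extend $\pi$ smoothly outside its domain. The failure of (6) changes the expectations below by less than any power of $\rho$.

Let $n_r=z_r-\pi(z_r)$. The gradient of $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ at $z_r$ is $n_r$, so (3) gives

$$
\mathbb E|n_{r+1}|^2\le\mathbb E|n_r|^2-2\gamma\,\mathbb E\langle n_r,\bar G_r\rangle+C\gamma^2. \tag{17}
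$$

Here $\bar G_r=\nabla f(z_r)+O(\rho)$ and $\langle n_r,\nabla f(z_r)\rangle\ge c|n_r|^2$. Thus $\mathbb E|n_r|^2=O(\rho^2)$ for $r\ge2r_2$.

Let $\hat e_r$ consist of the last $r_0$ terms of $e_r$, and let $\hat u_r$ be its direction. For $r\ge3r_2$, we get $m_r=\hat e_r+O(\rho)$ in $L^2$. Under the extra hypotheses, $\zeta_j$ has conditional covariance $\sigma_0^2I/(SK)+o(1)$. By the martingale central limit theorem, the law of $\hat e_r/\sqrt\alpha$, given the history before round $r-r_0$, tends to $\mathcal N(0,\sigma_0^2I/(2SK))$. This holds uniformly over histories satisfying (6). Therefore

$$
\mathbb E_{r-r_0}\hat u_r=o(1),\qquad\mathbb E_{r-r_0}\hat u_r\hat u_r^\top=I/d+o(1). \tag{18}
$$

Since $\rho+\alpha=o(\sqrt\alpha)$, every direction used at a step $k\ge1$ equals $\hat u_r+o(1)$ in $L^2$.

Consequently, $\bar G_r=\nabla f(z_r)+\bar\rho H(\pi z_r)\hat u_r+o(\rho)$ in $L^2$. In the term $\langle n_r,H\hat u_r\rangle$, replace $n_r$ and $H$ by their values at round $r-r_0$ and use (18). This gives

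$$
\mathbb E\langle n_r,\bar G_r\rangle\ge c\,\mathbb E|n_r|^2-o(\rho^2).
$$

By (17), $\mathbb E|n_r|^2=o(\rho^2)$ for $r\ge4r_2$.

Because $\nabla f_i=0$ on $\Gamma$, we have $(I-P)\nabla^2f_i=0$ there for each client. Expanding each client's gradient at $\pi(z_r)$ now gives, in $L^1$,

$$
D\pi(z_r)\bar G_r=\frac{\kappa\rho^2}2(I-P)\nabla^3f(\pi z_r)[\hat u_r\hat u_r^\top]+o(\rho^2).
$$

Subtract from $(I-P)\nabla^3f(\pi z_r)[\hat u_r\hat u_r^\top]$ its conditional mean given the history before round $r-r_0$. The differences are bounded and uncorrelated at lags above $r_0=o(R)$, so their partial sums are $o(R)$ in probability. Boundedness makes this uniform in the endpoint. By (18), we may thus replace $\hat u_r\hat u_r^\top$ by $I/d$.

The noise term in $\Delta\pi(z_r)$ and its second-order remainder both sum to $o(1)$ in probability, since $\gamma^2R\to0$. Hence $\pi(z_{r(t)})$ satisfies the integral form of the stated equation with a uniform error that tends to zero in probability. Gronwall's inequality completes the proof. ∎

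### A.5 Limitation Analysis

**Asymptotic regime.** The results hold in fixed dimension and give no explicit error at a given $\rho$. The critical case $a=2$ and the learning rate $\gamma\asymp\alpha$ analyzed in [1] are not covered.

**Algorithmic scope.** We do not analyze the cosine rule of [1], which varies $\alpha$ within $[0.1,0.9]$. The prose of [1] can also be read as extrapolating by a step-scaled *descent* displacement. That reading gives a different perturbation, and our theorems do not apply to it.

**Generalization.** We identify which sharpness is descended. We make no claim about test error.
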